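# Polynomial-Time Generative Modelling of Few-Body Quantum Processes Near a Linear Gibbs Family

Claude

*Autonomous unpublished manuscript*

## Abstract

A Hamiltonian-based model can describe a quantum state that no efficient procedure generates. We show that this obstacle disappears along a physical process. Consider $n$ qubits with few-body couplings of polynomial strength to an arbitrary unknown environment, possibly with memory. Suppose their state stays within a sufficiently small inverse-polynomial trace distance of a known family of Gibbs states, whose Hamiltonians are polynomially bounded linear combinations of polynomially many efficiently implementable observables. From copies of the state at chosen times, contrastive divergence then learns, in polynomial time, circuits that regenerate the whole trajectory from one copy of the initial state. The same circuits run it backwards. We assume no mixing time, spectral gap, bounded degree or Gibbs-state oracle. The theorem also covers few-body Lindbladians with fixed jump operators under the same closeness condition, and few-body adiabatic paths with inverse-polynomial gap, where that condition is automatic. The main tool is a noncommutative Cheeger-type inequality for approximately stationary states. Assuming quantum-secure unique signatures, we also show that the final state alone does not suffice for learning, that a small relative entropy between adjacent states does not suffice, and that the representation error must be inverse-polynomially small.

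# Chapter 1: Introduction

An experiment on a many-body system produces a family of quantum states, indexed by time or by a control parameter. A generative model of the experiment should reproduce these states after the apparatus has been switched off. This is most useful when the experiment cannot be simulated directly, for instance because its environment is large and unknown.

Quantum Hamiltonian-based models (QHBMs) [26] and quantum Boltzmann machines describe a state through its modular Hamiltonian. The description is compact, but training and generation both appear to require Gibbs state preparation, which is intractable in general. Patel et al. [22] proposed learning a *sequence* of states instead, using each solved task as the starting point for the next. They motivated this by the closeness of adjacent states in relative entropy, or equivalently in the Bogoliubov-Kubo-Mori (BKM) metric. They gave no bound on the cost of following a sequence, which leaves open whether doing so can make an intractable problem tractable.

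Subsequent guarantees address parts of this question. General quantum Boltzmann machines can be trained with polynomially many Gibbs states, provided those states are supplied [9]. Bounded-degree Hamiltonians can be learned efficiently at fixed temperature [2, 5], and related guarantees hold for stationarity tests [3] and for score matching at high temperature [11]. These algorithms return coefficients and do not prepare the state. Generating circuits can be learned for states produced by shallow, locally reversible channel circuits [18]. Classically, annealing is known to follow a path of known distributions whenever its transport action is small, even if mixing is slow [15, 16].

In this work, we prove that a few-body process can be learned and regenerated whenever a linear model family represents it accurately enough. To our knowledge, this is the first polynomial-time guarantee for both training and sampling general noncommuting Hamiltonian-based models that allows exponentially slow mixing.

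**Contribution 1** We define the *bottleneck speed* $v$ of a path of states. It is polynomial for polynomially bounded few-body couplings to any environment, for few-body Lindbladians with fixed jumps, and for gapped few-body adiabatic paths (Proposition 3.1.2).

**Contribution 2** Suppose such a path stays within a small inverse-polynomial distance of a linear Gibbs family. We learn circuits that traverse it in either direction, in time polynomial in $v$, the size and norm of the model, and the inverse error (Theorem 3.4.2). This is our main result.

**Contribution 3** Assuming quantum-secure unique signatures, access to the sequence gives a superpolynomial advantage over access to its endpoint, while BKM closeness alone does not permit learning (Theorem 4.2.1).

The polynomials in our main theorem have high degree, and the circuits are deep. We reproduce the states on the observed trajectory. We make no claim about other initial states or multi-time correlations.

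# Chapter 2: Background

## 2.1 Linear Hamiltonian-Based Models

We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Hilbert-Schmidt norms. The trace distance is $T(\mu,\sigma)=\frac12\|\mu-\sigma\|_1$, and $D$ is the relative entropy. A Hermitian operator decomposes as $Y=Y_+-Y_-$. We use Pinsker's inequality, the Powers-Størmer inequality [23] and the comparison of $D$ with the Rényi divergence of order $1/2$:

$$2T(\mu,\sigma)^2\le D(\mu\|\sigma),\qquad \|\sqrt\mu-\sqrt\sigma\|_2^2\le\min\{\|\mu-\sigma\|_1,\ D(\mu\|\sigma)\}.\tag{2.1}$$

The bound by $\|\mu-\sigma\|_1$ holds for all positive operators.

Fix Hermitian *features* $F_1,\dots,F_d$ on $n$ qubits. Each has norm at most one and is block-encoded by a known circuit of size at most $s$. The features need not commute or be local. For $R\ge1$, the model family is

$$K_\theta=\sum_j\theta_jF_j,\qquad \rho_\theta=\frac{e^{-K_\theta}}{\operatorname{tr}e^{-K_\theta}},\qquad \theta\in\Theta=\Big\{\theta\in\mathbb R^d:\sum_j|\theta_j|\le R\Big\}.\tag{2.2}$$

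The inverse temperature is absorbed in $\theta$ and may be polynomially large. A state $\sigma$ is **$\eta$-representable** if $T(\sigma,\rho_\theta)\le\eta$ for some $\theta\in\Theta$.

For example, take the architecture of [22] with an energy function of constant order and a circuit of constant depth. Each term of its modular Hamiltonian acts on a constant number of qubits. All such QHBMs with polynomially bounded coefficients therefore lie in one family (2.2), whose features are the Pauli strings of constant weight.

## 2.2 Relaxation Channels

Fix Pauli strings $A_1,\dots,A_m$, which we call *moves*. For few-body processes, take all strings up to a constant weight. We use the coherently reweighted Gibbs sampler of Gilyén, Chen, Doriguello and Kastoryano [13], which builds on [6] and is closely related to [10].

Let $\rho\propto e^{-K}$ have eigenvalues $p_i$. In its eigenbasis, define

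$$\mathcal S(X)_{ij}=\frac{\sqrt{p_i}}{\sqrt{p_i}+\sqrt{p_j}}\,X_{ij}.$$

For Hermitian $X$, comparison of matrix elements gives

$$\mathcal S(X)+\mathcal S(X)^\dagger=X,\qquad \mathcal S(X)\sqrt\rho=\sqrt\rho\,\mathcal S(X)^\dagger.\tag{2.3}$$

If $\|K\|\le R$, then Appendix A.1 shows that

$$\|\mathcal S(X)\|\le\kappa\|X\|,\qquad \kappa=1+\log(1+R).\tag{2.4}$$

Set $L_a=\mathcal S(A_a)$, $Q=\sum_aL_a^\dagger L_a$ and $\Gamma=\mathcal S(Q)$. Since $\Gamma+\Gamma^\dagger=Q$, the map

$$\mathcal L_K(X)=\sum_aL_aXL_a^\dagger-\Gamma X-X\Gamma^\dagger\tag{2.5}$$

is a Lindbladian. By (2.3), both $\sum_aL_a\rho L_a^\dagger$ and $\Gamma\rho+\rho\Gamma^\dagger$ equal $\sqrt\rho\,Q\sqrt\rho$. Hence $\mathcal L_K(\rho)=0$.

The **relaxation channel** runs this generator for an exponentially distributed time of mean $\tau$:

$$\mathcal R_\theta=\int_0^\infty e^{-u}e^{u\tau\mathcal L_{K_\theta}}\,du=(\mathrm{id}-\tau\mathcal L_{K_\theta})^{-1}.\tag{2.6}$$

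It fixes $\rho_\theta$. It can be implemented to diamond-norm error $\xi$ with $\mathrm{poly}(n,m,d,s,R,\tau,1/\xi)$ gates (Appendix A.1). The property that we will exploit is that $L_a+L_a^\dagger=A_a$ for *every* $\theta$, including an incorrect one.

# Chapter 3: Theory

## 3.1 The Bottleneck Geometry of a Path

In the classical case, fast mixing requires every set of substantial probability to have a large boundary. Annealing only requires control in the direction in which the distribution moves [15, 16]. We formulate a quantum condition of this kind, with projectors in place of sets.

**Definition 3.1.1.** For a state $\sigma$ and an orthogonal projector $P$, with $P^\perp=1-P$, the *boundary* of $P$ is

$$\partial_\sigma(P)=\max_a\big\|\sqrt\sigma\,PA_aP^\perp\sqrt\sigma\big\|_1\in[0,1].$$

The *discrepancy across $\delta$-bottlenecks* is

$$\mathrm{cut}_\delta(\mu,\sigma)=\max\{\operatorname{tr}P(\mu-\sigma):\ \partial_\sigma(P)\le\delta\}.$$

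A continuous, piecewise $C^1$ path $\sigma(t)$, $t\in[0,1]$, has *bottleneck speed at most $v$* if, for almost every $t$ and every projector $P$,

$$|\operatorname{tr}P\dot\sigma(t)|\le v\sqrt{\partial_{\sigma(t)}(P)}.\tag{3.1}$$

Suppose $\sigma$ and $P$ are diagonal and $A_a$ flips a bit. The trace norm above is then the sum of $\sqrt{\sigma(x)\sigma(y)}$ over the pairs that this flip connects across the cut. Condition (3.1) allows arbitrarily narrow bottlenecks, provided little weight passes through them.

Consider Hamiltonians on the system and an environment of any finite dimension, of the form

$$H(t)=1\otimes H_E(t)+\sum_aA_a\otimes B_a(t),\qquad \sum_a\|B_a(t)\|\le b.\tag{3.2}$$

Here $b\ge1$, and all operators are Hermitian and piecewise continuous in $t$. There is no bound on the norm or complexity of $H_E$. Terms acting only on the system have $B_a\propto1$. For $X$ in the complex span of $1,A_1,\dots,A_m$, let $|X|$ be the sum of the absolute values of its coefficients.

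**Proposition 3.1.2.**

*(i) Let $\sigma(t)$ be the reduced state under evolution by (3.2), from any joint initial state. Its bottleneck speed is at most $2b$.*

*(ii) Let $\sigma(t)$ follow a Lindblad equation with piecewise continuous Hamiltonian $H(t)$ and fixed jumps $J_j$, where $|H(t)|+(\sum_j|J_j|)^2\le b$. The reparameterized path $u\mapsto\sigma(u^2)$ has bottleneck speed at most $12b$.*

*(iii) Let $\sigma(t)$ be the reduced state of a $C^1$ path $\Psi(t)$ of unique ground states of (3.2), with gap at least $g$ and $\|\dot\Psi\|\le w$. Its bottleneck speed is at most $2w\sqrt{b/g}$.*

*Proof.* Fix $t$ and $P$, and abbreviate $\sigma=\sigma(t)$ and $\partial=\partial_\sigma(P)$. For any extension $\omega$ of $\sigma$,

$$|\operatorname{tr}\omega(C\otimes B)|\le\|B\|\,\|\sqrt\sigma C\sqrt\sigma\|_1.\tag{3.3}$$

To see this, purify $\omega$ as $\sum_i\sqrt{p_i}|i\rangle|e_i\rangle$, where $|i\rangle$ are eigenvectors of $\sigma$. The expectation is $\sum_{ij}\sqrt{p_ip_j}\,C_{ij}\langle e_i|B|e_j\rangle$, and Hölder's inequality applies. Since $[P,A_a]=PA_aP^\perp-P^\perp A_aP$, we also have

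$$\|[P,A_a]\|\le1,\qquad\|\sqrt\sigma[P,A_a]\sqrt\sigma\|_1\le2\partial.\tag{3.4}$$

(i) The equation of motion gives $\operatorname{tr}P\dot\sigma=-i\sum_a\operatorname{tr}\omega([P,A_a]\otimes B_a)$. Its modulus is at most $2b\partial\le2b\sqrt\partial$.

(ii) The Hamiltonian contributes at most $2b\partial$, as in (i). The jumps contribute $\sum_j\operatorname{Re}\operatorname{tr}\sigma J_j^\dagger[P,J_j]$. We first show that the state just after a jump is almost dominated by $\sigma$.

Let $\mathcal J(X)=\sum_jJ_jXJ_j^\dagger$. Let $V(t,t')$ be the contraction generated by $-iH-\frac12\sum_jJ_j^\dagger J_j$. For $0<h\le t$, Duhamel's formula gives

$$Y:=\frac1h\int_{t-h}^tV(t,t')\,\mathcal J(\sigma(t'))\,V(t,t')^\dagger\,dt'\ \le\ \frac{\sigma}{h}.$$

We have $\|V(t,t')-1\|\le b(t-t')$ and $\|\dot\sigma\|_1\le2b$, and $\mathcal J$ increases the trace norm by at most a factor $b$. Therefore $\|Y-\mathcal J(\sigma)\|_1\le2b^2h$.

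Put $W=[P,A_a]\sqrt\sigma$, so that $\|W\|_2\le1$. The quantity $\|X^\dagger W\|_1=\operatorname{tr}(W^\dagger XX^\dagger W)^{1/2}$ is monotone in $XX^\dagger$. By (2.1) and (3.4),

$$|\operatorname{tr}\sigma J_j^\dagger[P,A_a]|\le\big\|\sqrt{\mathcal J(\sigma)}\,W\big\|_1\le\|\sqrt Y\,W\|_1+b\sqrt{2h}\le\frac{2\partial}{\sqrt h}+b\sqrt{2h}.$$

Expanding the remaining $J_j$ in moves and summing over $j$ costs a factor $\sqrt b$. Choose $h=t\partial/b$, or let $h\to0$ if $\partial=0$. In total, $|\operatorname{tr}P\dot\sigma|\le6b\sqrt{\partial/t}$. The substitution $t=u^2$ multiplies this by $2\sqrt t$.

(iii) Let $E$ be the ground energy and $\nu=\|(P-\langle P\rangle)\Psi\|^2$. Since $(H-E)\Psi=0$, the gap and (3.3) give

$$g\nu\le\langle\Psi|P(H-E)P|\Psi\rangle=-\sum_a\langle\Psi|PA_aP^\perp\otimes B_a|\Psi\rangle\le b\partial.$$

Finally, $|\operatorname{tr}P\dot\sigma|=2|\operatorname{Re}\langle\dot\Psi|(P-\langle P\rangle)\Psi\rangle|\le2w\sqrt\nu$. □

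## 3.2 Relaxation up to Bottlenecks

Lovász and Simonovits [21] analyzed classical chains through the level sets of a density ratio. In the quantum case, a Cheeger inequality is known for unital channels [25], and bottlenecks are known to force slow mixing [12, 24]. For local Hamiltonians, time-averaged samplers repair local damage to Gibbs and metastable states [7, 4].

We need a convergence bound that holds without locality, for a state that is only approximately stationary. We obtain it by applying the level-set idea to the positive part of a difference of operators.

**Theorem 3.2.1.** *Let $\delta,\varepsilon\in(0,1]$ and $\tau\ge42\kappa^2/(\varepsilon\delta^4)$. For every $\theta\in\Theta$ and all states $\mu,\sigma$,*

$$T(\mathcal R_\theta\mu,\sigma)\le\mathrm{cut}_\delta(\mu,\sigma)+\varepsilon+\frac{6\kappa^2}{\delta^2}\,T(\mathcal R_\theta\sigma,\sigma).\tag{3.5}$$

The state $\sigma$ need not be close to $\rho_\theta$ or commute with it.

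*Proof.* Write $\mathcal R=\mathcal R_\theta$, $\mathcal L=\mathcal L_{K_\theta}$, $\tilde\sigma=\mathcal R\sigma$ and $r=T(\tilde\sigma,\sigma)$. We may assume $r\le\delta^2/(6\kappa^2)$, since otherwise (3.5) is trivial.

*Choosing a level.* The function

$$\varphi(\lambda)=\operatorname{tr}(\mathcal R\mu-\lambda\tilde\sigma)_+$$

is nonincreasing and 1-Lipschitz. Put $q=\lceil6\kappa^2/\delta^2\rceil\le7\kappa^2/\delta^2$ and $h=\varepsilon/q$. The second differences of $\varphi$ at $1+h,\dots,1+qh$ telescope to a sum of at most $h$. Hence some $\lambda\in[1,1+\varepsilon]$ satisfies

$$\varphi(\lambda+h)-2\varphi(\lambda)+\varphi(\lambda-h)\le h/q.\tag{3.6}$$

Let $Y=\mathcal R\mu-\lambda\tilde\sigma$, and let $P$ project onto its positive eigenspaces.

*Bounding the flux across the level.* From $PY=YP=Y_+$ and $\Gamma+\Gamma^\dagger=Q$, we obtain

$$\Delta:=-\operatorname{tr}P\mathcal L(Y)=\sum_a\Big(\operatorname{tr}P^\perp L_aY_+L_a^\dagger+\operatorname{tr}PL_aY_-L_a^\dagger\Big).\tag{3.7}$$

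Every term is nonnegative. By (2.6), $Y-\tau\mathcal L(Y)=\mu-\lambda\sigma$. Taking the trace against $P$ gives

$$\varphi(\lambda)+\tau\Delta=\operatorname{tr}P(\mu-\lambda\sigma)\le\operatorname{tr}P(\mu-\sigma)\le1.\tag{3.8}$$

In particular, $\Delta\le1/\tau$.

*Replacing $Y_\pm$ by $\sigma$.* Define

$$E_+=(hP\tilde\sigma P-Y_+)_+,\qquad E_-=(hP^\perp\tilde\sigma P^\perp-Y_-)_+.$$

Deleting the off-diagonal blocks with respect to $P$ cannot increase the trace of a positive part. Apply this to $Y\mp h\tilde\sigma$, and use $\operatorname{tr}X_+=\operatorname{tr}X+\operatorname{tr}(-X)_+$. We find

$$\varphi(\lambda+h)\ge\varphi(\lambda)-h\operatorname{tr}P\tilde\sigma+\operatorname{tr}E_+,\qquad \varphi(\lambda-h)\ge\varphi(\lambda)+h\operatorname{tr}P\tilde\sigma+\operatorname{tr}E_-.$$

Adding these and using (3.6) yields $\operatorname{tr}E_++\operatorname{tr}E_-\le h/q$. By construction,

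$$hP\tilde\sigma P\le Y_++E_+,\qquad hP^\perp\tilde\sigma P^\perp\le Y_-+E_-.\tag{3.9}$$

Fix $a$, and set $x=\|P^\perp L_aP\sqrt\sigma\|_2$ and $y=\|PL_aP^\perp\sqrt\sigma\|_2$. Then $x^2+y^2$ is the expectation in $\sigma$ of an operator between $0$ and $\kappa^2$. Replacing $\sigma$ by $\tilde\sigma$ changes it by at most $\kappa^2r$. Equations (3.7) and (3.9) now give

$$x^2+y^2\le\frac\Delta h+\frac{\kappa^2}q+\kappa^2r\le\frac{\delta^2}6+\frac{\delta^2}6+\frac{\delta^2}6.$$

*Recognizing a bottleneck.* Since $A_a=L_a+L_a^\dagger$, Hölder's inequality gives

$$\|\sqrt\sigma PA_aP^\perp\sqrt\sigma\|_1\le\|PL_aP^\perp\sqrt\sigma\|_2+\|\sqrt\sigma PL_a^\dagger P^\perp\|_2=y+x\le\delta.$$

Thus $\partial_\sigma(P)\le\delta$, and (3.8) implies $\varphi(\lambda)\le\mathrm{cut}_\delta(\mu,\sigma)$. We conclude that

$$T(\mathcal R\mu,\sigma)\le\varphi(1)+r\le\mathrm{cut}_\delta(\mu,\sigma)+\varepsilon+r.\qquad\square$$

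The first term in (3.5) cannot be avoided by this channel for nearby states, even when it uses the correct Hamiltonian.

**Theorem 3.2.2.** *Suppose that every feature is a move, $\sigma=\rho_\theta$ with $\theta\in\Theta$, and $0<\delta\le1/R$. For all $\mu$ and $\tau$,*

$$T(\mathcal R_\theta\mu,\sigma)\ge\mathrm{cut}_\delta(\mu,\sigma)-2D(\mu\|\sigma)-21\tau^2m^2\kappa^6(R\delta)^{1/4}.$$

*Proof.* Let $\partial_\sigma(P)\le\delta$. Put $Z=2P-1$, $\sigma'=Z\sigma Z$ and $x=\sqrt{R\delta}\in[\delta,1]$. For Hermitian $X$, let

$$e(X)=\|\sqrt\sigma(ZXZ-X)\sqrt\sigma\|_1.$$

Then $e(A_a)\le4\delta$. The states $\sigma$ and $\sigma'$ have equal entropy, so

$$\|\sqrt{\sigma'}-\sqrt\sigma\|_2^2\le D(\sigma'\|\sigma)=\operatorname{tr}\sigma(ZK_\theta Z-K_\theta)\le4x^2.$$

Put $C=Z\mathcal S(X)Z-\mathcal S(X)$ and $W=C\sqrt\sigma-\sqrt\sigma C^\dagger$. The second identity in (2.3) and its conjugate by $Z$ imply $\|W\|_2\le4\kappa\|X\|x$. The first identity gives $C+C^\dagger=ZXZ-X$. Consequently,

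$$\|C\sqrt\sigma\|_2^2=\operatorname{tr}\sqrt\sigma(ZXZ-X)\sqrt\sigma C^\dagger-\operatorname{tr}\sqrt\sigma C\sqrt\sigma C^\dagger+\operatorname{tr}\sqrt\sigma C^\dagger W.$$

The subtracted term is nonnegative. Since $C=-Z[Z,\mathcal S(X)]$,

$$\|[Z,\mathcal S(X)]\sqrt\sigma\|_2^2\le2\kappa\|X\|\big(e(X)+4\kappa\|X\|x\big).\tag{3.10}$$

Taking $X=A_a$ gives $\|[Z,L_a]\sqrt\sigma\|_2\le4\kappa x^{1/2}$. Expanding $ZQZ-Q$ one factor at a time then gives $e(Q)\le8m\kappa^2x^{1/2}$. Taking $X=Q$, with $\|Q\|\le m\kappa^2$, gives $\|[Z,\Gamma]\sqrt\sigma\|_2\le5m\kappa^3x^{1/4}$. From

$$\mathcal L^\dagger(Z)=\sum_aL_a^\dagger[Z,L_a]-[Z,\Gamma],$$

we deduce $\|\mathcal L^\dagger(P)\sqrt\sigma\|_2\le\frac92m\kappa^3x^{1/4}$.

Let $O=\mathcal R^\dagger P-P=\tau\mathcal R^\dagger\mathcal L^\dagger P$, so that $\|O\|\le1$. The Kadison-Schwarz inequality and $\mathcal R\sigma=\sigma$ give

$$\|O\sqrt\sigma\|_2^2\le21\tau^2m^2\kappa^6x^{1/2}.$$

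With $G=\sqrt\mu-\sqrt\sigma$, we have

$$|\operatorname{tr}O(\mu-\sigma)|\le2\|G\|_2\|O\sqrt\sigma\|_2+\|G\|_2^2\le2D(\mu\|\sigma)+\|O\sqrt\sigma\|_2^2.$$

The theorem follows from $\operatorname{tr}P(\mathcal R\mu-\sigma)=\operatorname{tr}P(\mu-\sigma)+\operatorname{tr}O(\mu-\sigma)$. □

## 3.3 Quantum Contrastive Divergence

Theorem 3.2.1 only requires a parameter whose relaxation channel nearly fixes the data. We therefore do not have to minimize $D(\sigma\|\rho_\theta)$.

The negative gradient of that loss has entries $\operatorname{tr}F_j(\rho_\theta-\sigma)$. Following Hinton's contrastive divergence [17], we replace the inaccessible state $\rho_\theta$ by the relaxed data:

$$g_j(\theta)=\operatorname{tr}F_j(\mathcal R_\theta\sigma-\sigma).$$

Bergamaschi [3] related the infinitesimal version of this quantity to entropy production. We combine a finite-time form of that observation with the standard analysis of online gradient descent [27]. A related classical use of learned chains started from data appears in [19].

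> **Algorithm 1** Quantum Contrastive Divergence
>
> **input:** copies of $\sigma$, any $\theta^{(1)}\in\Theta$, and parameters $\tau,N$
>
> **for** $i=1,\dots,N$ **do**
> - draw $j\in\{1,\dots,d\}$ and $z\in\{\pm1\}$ uniformly
> - take a fresh copy of $\sigma$, and apply $\mathcal R_{\theta^{(i)}}$ if $z=1$
> - run the Hadamard test for $F_j$, obtaining $o\in\{\pm1\}$ with mean $\langle F_j\rangle$
> - set $\hat g=2d\,z\,o\,e_j$ and $\alpha=R/(d\sqrt N)$
> - let $\theta^{(i+1)}$ be the Euclidean projection of $\theta^{(i)}+\alpha\hat g$ onto $\Theta$
>
> **return** a uniformly random element $\hat\theta$ of $\theta^{(1)},\dots,\theta^{(N)}$

**Theorem 3.3.1.** *If $\sigma$ is $\eta$-representable, then for every $\tau$ and every initialization,*

$$\mathbb E\,T(\mathcal R_{\hat\theta}\sigma,\sigma)^2\le\frac{2Rd}{\sqrt N}+8R\eta.$$

*Proof.* Choose $\rho_*=\rho_{\theta_*}$ within $\eta$ of $\sigma$. For any $\theta\in\Theta$, data processing and $\mathcal R_\theta\rho_\theta=\rho_\theta$ give

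$$0\le D(\rho_*\|\rho_\theta)-D(\mathcal R_\theta\rho_*\|\rho_\theta)=\operatorname{tr}(\mathcal R_\theta\rho_*-\rho_*)(K_{\theta_*}-K_\theta)-D(\mathcal R_\theta\rho_*\|\rho_*).$$

Apply Pinsker's inequality to the last term, and then replace $\rho_*$ by $\sigma$. The replacement changes the trace by at most $8R\eta$ and the squared trace distance by at most $4\eta$. Therefore

$$2T(\mathcal R_\theta\sigma,\sigma)^2\le\langle g(\theta),\theta_*-\theta\rangle+16R\eta.\tag{3.11}$$

The estimator $\hat g$ has conditional mean $g(\theta^{(i)})$ and Euclidean norm $2d$. Projection does not increase the distance to $\theta_*$, so

$$\|\theta^{(i+1)}-\theta_*\|_2^2\le\|\theta^{(i)}-\theta_*\|_2^2-2\alpha\langle\hat g,\theta_*-\theta^{(i)}\rangle+4\alpha^2d^2.$$

The initial distance is at most $2R$. Summing over $i$ and taking expectations gives $\mathbb E\langle g(\hat\theta),\theta_*-\hat\theta\rangle\le4Rd/\sqrt N$. Substitute this into (3.11). □

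## 3.4 Learning Quantum Processes

We now chain the models as proposed in [22]. During generation, each channel acts on the quantum output of its neighbour.

> **Algorithm 2** Chained Learning and Generation
>
> **for** $k=0,\dots,M$ **do**
> - run Algorithm 1 on $\sigma_k$, starting from the previous output (or from $0$ if $k=0$)
> - let $\mathcal R_k$ be the relaxation channel of the returned parameter
>
> **return** the channels $\mathcal G_{j\to k}=\mathcal R_k\cdots\mathcal R_{j+1}$ for $j<k$, and $\mathcal G_{j\to k}=\mathcal R_k\cdots\mathcal R_{j-1}$ for $j>k$

**Theorem 3.4.1.** *For $\delta,\varepsilon\in(0,1]$, set*

$$r_0=\frac{\varepsilon\delta^2}{12\kappa^2M},\qquad\tau=\frac{84\kappa^2M}{\varepsilon\delta^4},\qquad N=\big\lceil(4Rd/r_0^2)^2\big\rceil.$$

*If $\sigma_0,\dots,\sigma_M$ are $\eta$-representable with $\eta\le r_0^2/(16R)$, then*

$$\mathbb E\max_{j<k}T(\mathcal G_{j\to k}\sigma_j,\sigma_k)\le\sum_{k=1}^M\mathrm{cut}_\delta(\sigma_{k-1},\sigma_k)+\varepsilon.$$

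*The same bound holds for $j>k$ with the arguments of $\mathrm{cut}_\delta$ exchanged.*

*Proof.* Channels contract trace distance, so the maximum is at most $\sum_kT(\mathcal R_k\sigma_{k-1},\sigma_k)$. Theorem 3.3.1 and Jensen's inequality give $\mathbb E\,T(\mathcal R_k\sigma_k,\sigma_k)\le r_0$. Apply Theorem 3.2.1 to each term with accuracy $\varepsilon/(2M)$. Its two error terms each sum to at most $\varepsilon/2$ in expectation. The backward direction is identical. □

Our main theorem follows by bounding this sum along a process.

**Theorem 3.4.2.** *There is an absolute constant $c>0$ with the following property. Let $\sigma(t)$ have bottleneck speed at most $v$, where $v\ge1$, and let $\varepsilon\in(0,1]$. Suppose that every $\sigma(t)$ is $\eta$-representable, with*

$$\eta\le\frac{c}{R\kappa^4}\Big(\frac\varepsilon v\Big)^{18}.\tag{3.12}$$

*For a suitable $M=O(v^5/\varepsilon^4)$, run Algorithm 2 on $\sigma_k=\sigma(k/M)$. It uses $\mathrm{poly}(n,m,d,s,R,v,1/\varepsilon)$ copies and gates, and outputs classical descriptions of polynomial-size circuits satisfying*

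$$\mathbb E\max_{j\ne k}T(\mathcal G_{j\to k}\sigma_j,\sigma_k)\le\varepsilon.$$

*Every $\sigma(t)$ is within $\varepsilon$ of its nearest checkpoint. In particular, the theorem applies to all three classes in Proposition 3.1.2.*

*Proof.* Set $\varepsilon'=\varepsilon/5$, $\delta=\varepsilon'^2/(2v^2)$ and $M=\lceil8v/\delta^2\rceil$. Since $\partial\le1$, condition (3.1) implies $T(\sigma(t),\sigma(t'))\le v|t-t'|$. This proves the claim about intermediate times.

Let $\partial_{\sigma_k}(P)\le\delta$ and $|t-k/M|\le1/M$. Hölder's inequality and (2.1) give

$$\partial_{\sigma(t)}(P)\le\delta+2\big\|\sqrt{\sigma(t)}-\sqrt{\sigma_k}\big\|_2\le\delta+2\sqrt{2v/M}\le2\delta.$$

Integrating (3.1) over one step, we obtain

$$\mathrm{cut}_\delta(\sigma_{k\pm1},\sigma_k)\le v\sqrt{2\delta}/M=\varepsilon'/M.$$

Apply Theorem 3.4.1 with accuracy $\varepsilon'$. Its parameter $r_0$ is, up to absolute constants, $(\varepsilon/v)^9/\kappa^2$. Hence (3.12) implies its hypothesis for small enough $c$, and $\tau$ and $N$ are polynomial. Each direction contributes expected error at most $2\varepsilon'$.

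Finally, implement each relaxation channel to diamond-norm error $\varepsilon'/((M+1)(N+1))$. Training and generation together use fewer than $(M+1)(N+1)$ channels. The implementation therefore adds at most $\varepsilon'$ to the expected error. □

The learner needs the features, the moves and the bounds $R$ and $v$. It handles one copy at a time and has no access to the environment or the equation of motion. The representing parameters need not vary continuously with $t$. Condition (3.12) does not involve $d$, so adding features at fixed $R$ does not tighten it.

### Adiabatic Paths

Let $H(t)$ be an unknown $C^1$ path of real combinations of moves. Suppose that $|H(t)|\le b$, that $\|\dot H(t)\|\le b$, and that the ground state is unique with gap at least $g$. First-order perturbation theory gives $\|\dot\Psi\|\le b/g$ for a suitable phase. By Proposition 3.1.2(iii), the bottleneck speed is at most $2(b/g)^{3/2}$.

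Take the moves as features. The Gibbs state of $(R/b)H(t)$ is within $2^ne^{-Rg/b}$ of the ground state. Thus (3.12) holds for some $R=\mathrm{poly}(n,b/g,1/\varepsilon)$, and no representability assumption is needed.

### Reversal of Noise

Given copies of a single state, the learner can create a process by depolarizing every qubit at rate $\log(n/\varepsilon)$. If the moves include the single-qubit Paulis, Proposition 3.1.2(ii) applies. At $t=1$ the state is within $\varepsilon$ of maximally mixed.

If the noisy states satisfy (3.12), then $\mathcal G_{M\to0}$ generates the original state from the maximally mixed state with expected error at most $2\varepsilon$. This parallels the classical guarantee for diffusion models in [8].

### Known Modular Hamiltonians

In the meta-variational thermalization task of [22], the Hamiltonians are given and no training is needed. For paths driven by an environment, we then obtain a much better rate. It is a quantum counterpart of the action bounds in [15, 16].

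**Theorem 3.4.3.** *Let $\sigma(t)\propto e^{-K(t)}$ be a full-rank path as in Proposition 3.1.2(i). Let $\dot\mu=\tau\mathcal L_{K(t)}(\mu)$ with $\mu(0)=\sigma(0)$. Then*

$$\big\|\sqrt{\sigma(1)}\sqrt{\mu(1)}\big\|_1^2\ \ge\ \exp\Big(-\frac1\tau\int_0^1\Big\|\sum_aB_a(t)^2\Big\|\,dt\Big).$$

*Proof.* Lindblad evolution preserves full rank over finite times. Let $f=\|\sqrt\sigma\sqrt\mu\|_1$. We use the variational formula [1]

$$2f=\min_{W>0}\big(\operatorname{tr}\sigma W+\operatorname{tr}\mu W^{-1}\big).$$

The minimizer is the positive solution of $W\sigma W=\mu$. It depends smoothly on the states and satisfies $f=\operatorname{tr}\sigma W$. Hence $2\dot f=\operatorname{tr}\dot\sigma W+\operatorname{tr}\dot\mu W^{-1}$.

Put $C_a=[W,L_a]$. Expanding (2.5) gives

$$\mathcal L^\dagger(W)+W\mathcal L^\dagger(W^{-1})W=\sum_aC_a^\dagger W^{-1}C_a.$$

Since $\mathcal L(\sigma)=0$, it follows that $\operatorname{tr}\dot\mu W^{-1}=\tau\sum_ax_a^2$, where $x_a^2=\operatorname{tr}\sigma C_a^\dagger W^{-1}C_a$.

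Let $\omega$ be the joint state of the system and environment. Since $[W,A_a]=C_a-C_a^\dagger$, the Cauchy-Schwarz inequality gives

$$\operatorname{tr}\dot\sigma W=2\sum_a\operatorname{Im}\operatorname{tr}\omega(C_a\otimes B_a)\ge-2\sum_ax_ay_a,\qquad y_a^2=\operatorname{tr}\omega(W\otimes B_a^2).$$

Completing the square, $2\dot f\ge-\tau^{-1}\sum_ay_a^2\ge-\tau^{-1}\|\sum_aB_a^2\|f$. Integrate from $f(0)=1$. □

# Chapter 4: Separations

## 4.1 Signature States

Throughout this chapter we assume a *quantum-secure unique signature scheme*. For each key, a deterministic polynomial-size circuit signs messages $x\in\{0,1\}^\ell$. A public deterministic circuit accepts exactly one signature for each message. Given the public key and signatures of polynomially many random messages, no polynomial-time quantum algorithm signs a new message with non-negligible probability.

Let $\chi$ be the uniform mixture, over $x$, of the basis states containing $x$, its signature, all wire values of the verification circuit, and a blank workspace for the signing circuit. With an additional flag qubit, define

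$$\chi_p=(1-p)\,|0\rangle\langle0|\otimes|0\cdots0\rangle\langle0\cdots0|+p\,|1\rangle\langle1|\otimes\chi.$$

We take all Pauli strings of weight at most four as features and as moves, with $R=O(n^2)$.

We will use one observation about representability. Suppose a distribution is proportional to a product of $O(n)$ factors with values in $[0,1]$. Suppose also that each factor involves at most four bits and that the product has total mass at least one. Then the distribution is $2^{-n}$-representable.

Indeed, replace each factor $f$ by $\max\{f,e^{-2n}\}$. This increases each weight by at most $e^{-2n}$, so it moves the distribution by at most $2^ne^{-2n}\le2^{-n}$. The logarithm of the new product is four-local, with coefficient sum $O(n^2)$.

## 4.2 What the Sequence Provides

Call a family of target states *hard* for a given kind of data if no polynomial-time quantum learner outputs, with probability at least $1/2$, a classical description of a circuit that prepares the target to trace distance $1/4$.

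**Theorem 4.2.1.** *Assume a quantum-secure unique signature scheme. In each case below, the initial state is $|0\cdots0\rangle$.*

*(a) The state $\chi$ is hard given only its own copies. However, it is the endpoint of a process (3.2) with $b=O(n)$ whose states are all $2^{-n}$-representable. Theorem 3.4.2 therefore learns to prepare it from that process in polynomial time.*

*(b) For every polynomial $M$, there are $2^{-n}$-representable states $\sigma_0,\dots,\sigma_M$ with $D(\sigma_{k-1}\|\sigma_k)\le4/M^2$, such that $\sigma_M$ is hard given copies of all of them.*

*(c) For every polynomial $q$, there is a process (3.2) with $b=O(nq)$ whose states are all $(1/q)$-representable, and whose endpoint is hard given copies at all times.*

*Proof.* Copies of $\chi$ and $\chi_p$ can be made from the public key and signed random messages. Suppose a circuit prepares $\chi$ or $\chi_{1/2}$ to distance $1/4$. Measuring its output gives a valid signature on an unseen message with probability at least $1/4-\mathrm{poly}(\ell)2^{-\ell}$. Both states are therefore hard for any data that can be produced efficiently from copies of $\chi$.

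(a) Build $\chi$ one bit at a time, using gates of fan-in at most two:

1. Randomize the message bits.
2. Compute the signing wires and copy out the signature.
3. Compute the verification wires.
4. Erase the signing wires in reverse order.

Implement each step by a rotation generated by $\Pi\otimes X_{\rm target}\otimes X_E$, with a fresh environment qubit in $|0\rangle$. Here $\Pi$ projects onto the inputs on which the gate outputs one, and the angle is $\pi/2$. For a message bit, use $\Pi=1$ and angle $\pi/4$. There are $O(n)$ steps, so $b=O(n)$.

The reduced state is always diagonal. During the first three stages it is a product of conditional probabilities on at most three bits. During the last stage, it is specified by the constraints for the remaining signing gates, the erased wires, the verification gates and acceptance, together with one conditional probability for the wire being erased. These factors determine the signature because it is unique. The observation in Section 4.1 thus applies at all times.

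(b) Each $\chi_p$ is a product of factors of the required form. Condition each constraint on the flag, and give the two flag values weights $1-p$ and $p2^{-\ell}$. Now take $\sigma_k=\chi_{p_k}$ with $p_k=k^2/(2M^2)$. Then $\sigma_M=\chi_{1/2}$ and

$$D(\sigma_{k-1}\|\sigma_k)\le\frac{(p_k-p_{k-1})^2}{p_k(1-p_k)}\le\frac4{M^2}.$$

(c) Let the environment hold $\chi_1$ and a uniform index $i\in\{1,\dots,2q\}$. Divide time into $q$ equal slots. In slot $j$, conditioned on $i=j$, continuously swap each system qubit with the corresponding qubit of $\chi_1$. This requires $b=O(nq)$.

During slot $j$, the system is within $1/(2q)$ of $\chi_{(j-1)/(2q)}$. It is therefore $(1/q)$-representable for large $n$. The endpoint is $\chi_{1/2}$, and every intermediate state can be produced from one copy of $\chi$. □

Part (a) establishes the advantage of learning a sequence that [22] sought. Part (b) shows that closeness in relative entropy does not account for that advantage. Part (c) shows that, although the exponent in (3.12) may be improvable, no efficient learner can tolerate errors larger than a constant multiple of $n/v$.

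# Appendix

## A.1 Implementing the Relaxation Channel

### Norm Bound

Let $\nu$ be the difference between the $i$th and $j$th eigenvalues of $K$. The multiplier defining $\mathcal S$ is $\frac12-\frac12\tanh(\nu/4)$. The identity $\tanh(\nu/4)=4\int_0^\infty\sin(\nu t)/\sinh(2\pi t)\,dt$ gives, as in [13],

$$\mathcal S(X)=\frac X2+i\int_0^\infty\frac{e^{iKt}Xe^{-iKt}-e^{-iKt}Xe^{iKt}}{\sinh2\pi t}\,dt.$$

The numerator has norm at most $\min\{2,4Rt\}\|X\|$. Splitting the integral at $t=1/(2R)$ yields

$$\frac{\|\mathcal S(X)\|}{\|X\|}\le\frac12+\frac1\pi+\frac1\pi\log\coth\frac\pi{2R}\le1+\log(1+R),$$

where we used $\coth x\le1+1/x$. This is (2.4).

### Circuits

We use three published constructions.

1. Block-encodings can be added and multiplied with polynomial overhead. A block-encoding of $K/R$ yields controlled $e^{iKt}$ to error $\xi$ with $O(R|t|+\log(1/\xi))$ uses [14].
2. Given a block-encoding of $X$ and controlled evolution under $K$, one can block-encode $\mathcal S(X)$ to error $\xi$. The normalization is $O(\log(2+R/\xi))$ and the evolution time is polylogarithmic [13, Theorem 5]. Our $\mathcal S$ is their $\mathcal S^-$.
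3. Given block-encodings of a Hamiltonian and $m$ jump operators, each with normalization at most $\Lambda$, their Lindblad evolution for time $t$ can be simulated to diamond-norm error $\xi$ with $\mathrm{poly}(n,m,\Lambda,t,1/\xi)$ gates and queries [20].

The first two constructions give approximate block-encodings of the jumps $L_a$ and of the Hamiltonian $(\Gamma-\Gamma^\dagger)/(2i)$ in (2.5). If two Lindbladians differ by $\xi'$ in diamond norm, their evolutions differ by at most $t\xi'$. Inverse-polynomial accuracy in the block-encodings therefore suffices.

To implement (2.6), sample $u$ and truncate it at $\log(4/\xi)$, which costs at most $\xi/2$ in diamond norm. Then apply the third construction for time $u\tau$. The total size is $\mathrm{poly}(n,m,d,s,R,\tau,1/\xi)$, as claimed.
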